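\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\defi}{def}
\DeclareMathOperator{\conv}{conv}

\title{Active classification at the information-theoretic rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kane, Lovett, Moran and Zhang showed that $O(k\log k\log n)$ label and comparison queries suffice, in expectation, to label $n$ points from a class of inference dimension $k$. For half spaces we give a deterministic algorithm with $O(k\log n)$ queries, which is optimal for $n\ge k^{1+\Omega(1)}$. One consequence is that 3SUM on $m$ numbers has linear decision tree complexity $\Theta(m\log m)$. For points in $\R^d$ with normalized margin $\eta$, we show that $O(d\log d+d\log^2(2/\eta))$ queries suffice however large $n$ is. Earlier bounds are at least quadratic in $d$ on exponentially large pools.

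Without assumptions on the points, comparisons are known to be insufficient. We show that membership queries label any $n$ points in $\R^d$ with zero error and $O(d\log n)$ expected queries. This matches the information-theoretic bound for point location in hyperplane arrangements, and improves the $O(d\log^2 d\log n)+d^{1+o(1)}$ bound of Hopkins, Kane, Lovett and Mahajan.
\end{abstract}

\section{Introduction}

An active learner receives a pool of unlabeled points and tries to classify all of them after a short conversation with an annotator. If the pool admits $M$ labelings, the conversation must contain $\log M$ yes/no questions. For $n$ points labeled by a half space in $\R^d$ this is about $d\log n$. Binary search meets the bound on the line, but already in the plane a learner that asks only for labels of pool points may need all $n$ of them.

Kane, Lovett, Moran and Zhang~\cite{KLMZ} let the learner also ask which of two points scores higher. They showed that the cost then becomes logarithmic in $n$ exactly when a combinatorial parameter, the \emph{inference dimension}, is finite. Their bounds, and later ones for richer queries, exceed the counting bound by growing factors. This leaves a question:
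\begin{center}
\emph{Can a half space be learned with a constant number of queries per bit?}
\end{center}

\subsection{Active learning with comparison queries}

The learned concept is the sign of a function $f$. A \emph{label query} asks ``$f(x)\ge0$?'' and a \emph{comparison query} asks ``$f(x)\ge f(y)$?'', where $x,y$ belong to the pool. A \emph{membership query} asks ``$f(z)\ge 0$?'' for an arbitrary $z\in\R^d$.

\subsubsection{Example: 3SUM}

Take as the pool the $0/1$ vectors of weight three in $\R^d$. The signs of a linear function on this pool tell whether three of its coefficients sum to zero. The inference dimension is $O(d)$~\cite{KLM19}. The algorithm of~\cite{KLMZ} runs $O(\log d)$ rounds and sorts $O(d)$ points in each, for a total of $O(d\log^2d)$ queries. Yet the entire pool has only $d^{O(d)}$ possible orders, so most of these comparisons must be predictable. The next algorithm exploits this.

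\begin{framed}
\noindent Scan the pool in a fixed order, keeping a sorted set $S$, initially empty. At the point $x$:
\begin{enumerate}
\item If the labels and the order of $S$ determine the label of $x$, skip $x$.
\item Otherwise query its label and insert it into $S$. To find its place, repeatedly test the median of the places assigned to it by the orders of the \emph{entire pool} that are still possible.
\end{enumerate}
\end{framed}

A successful test completes an insertion, and a failed test halves the number of possible orders. We will see that for a suitable scanning order each happens $O(d\log d)$ times.

\paragraph{Paper organization.}
The rest of the introduction covers our results, earlier work and open problems. Section~\ref{sec:pre} fixes notation and Section~\ref{sec:inf} proves the general bound. Sections~\ref{sec:comp} and~\ref{sec:mem} treat half spaces with comparison queries and with membership queries.

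\subsection{Results}

We count queries only, and make no claims about running time.

\subsubsection{Half spaces with comparison queries}

\begin{theorem}[Theorem~\ref{thm:half}, informal version]\label{i:half}
If half spaces have inference dimension $k$ on a pool of $n$ points, then a deterministic algorithm finds all labels with $O(k\log n)$ label and comparison queries.
\end{theorem}

The bound in~\cite{KLMZ} is $O(k\log k\log n)$. The best later bounds are $O((k+d\log k)\log n)$ with randomization and $O((k+d\log(dk))\log n)$ without it~\cite{KLM19}. Theorem~\ref{i:half} lowers the decision tree depth of 3SUM and of sorting sumsets from $O(m\log^2m)$ to the optimal $O(m\log m)$.

Under a margin assumption the gain can be polynomial. The \emph{minimal ratio} of $f$ on the pool is $\min_x|f(x)|/\max_x|f(x)|$. It is at least the margin divided by the largest norm of a point.

\begin{theorem}[Theorem~\ref{thm:margin}, informal version]\label{i:margin}
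A pool of any size in $\R^d$ with minimal ratio at least $\eta$ can be labeled deterministically with $O(d\log d+d\log^2(2/\eta))$ label and comparison queries.
\end{theorem}

The corresponding bound in~\cite{KLMZ} is $\tilde O(d\log(1/\eta)\log n)$. For constant $\eta$ and $n=2^{\Theta(d)}$, this is $\tilde O(d^2)$, whereas ours is $O(d\log d)$.

\subsubsection{Half spaces with richer queries}

An arbitrary pool in $\R^3$ may require $\Omega(n)$ label and comparison queries~\cite{KLMZ}. To drop all assumptions one therefore has to allow other queries.

\begin{theorem}[Theorem~\ref{thm:mem}, informal version]\label{i:mem}
Any $n$ points in $\R^d$ can be labeled with zero error using $O(d\log n)$ membership queries in expectation. Deterministically, $O(d\log d\log n)$ queries suffice.
\end{theorem}

For integer points of bit length polynomial in $n$, the bound $O(d\log n)$ holds deterministically, with queries that involve at most two pool points (Theorem~\ref{thm:scaled}). This gives decision trees of optimal depth $O(m^2)$ for Subset Sum. Theorem~\ref{i:half} and the randomized bound of Theorem~\ref{i:mem} are tight in the worst case when $n\ge d^{1+\Omega(1)}$; see Section~\ref{sec:lb}.

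\paragraph{Sketch of the bound for membership queries.}
Expand $f(x)$ in a basis chosen from the pool. If we know which terms dominate, and their ratios, then we know the sign of $f(x)$ unless they nearly cancel. Cancellation is rare for a basis that has maximal volume within a random sample, after each point $y$ is divided by $|f(y)|$. We use $O(\log n)$ such bases, for samples of doubling size. The difficulty is to find the dominant terms with $O(d)$ queries per basis, although they range over unboundedly many scales. We show that all the relevant ratios, for all sample sizes together, are predicted by one member of a list of $n^{O(d)}$ candidates. Each step then either makes progress or refutes a constant fraction of that list.

\subsubsection{General framework}

Theorem~\ref{i:half} comes from a statement about any class, and any queries for which adding a point to a queried set amounts to a constant number of binary searches.

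\begin{theorem}[Theorem~\ref{thm:boost}, informal version]\label{i:boost}
If the inference dimension is $k$ and the queries on the pool can be answered in $P$ ways, then $O(k\log(2+n/k)+\log P)$ queries suffice deterministically.
\end{theorem}

In the boosting theorem of~\cite{KLMZ}, the cost of sorting multiplies the number of rounds. Here it is the additive term $\log P$.

\subsection{Related work}

Kane, Lovett and Moran~\cite{KLM19} applied the inference dimension to $k$-SUM and Subset Sum, and in~\cite{KLM18} they studied comparisons between scaled points. Labeling with membership queries is the dual form of point location. After work of Meyer auf der Heide~\cite{MadH} and Meiser~\cite{Meiser}, Ezra and Sharir~\cite{ES} obtained $\tilde O(d^2\log n)$ queries. The closest result to Theorem~\ref{i:mem} is due to Hopkins, Kane, Lovett and Mahajan~\cite{HKLM}. They use $O(d\log^2d\log(n/\delta))$ queries with error probability $\delta$, and $O(d\log^2d\log n)+d^{1+o(1)}$ expected queries with zero error. The earlier deterministic bounds that we know of are at least quadratic in $d$.

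We borrow several ideas. Searching by the median of the remaining possibilities is due to Fredman~\cite{Fredman}, and~\cite{KLM19} use it separately in each round. Chan and Zheng~\cite{CZ} charge many such searches to the cells of one arrangement, as we do. Inference from estimated ratios, and verifying many inequalities through their sum, appear in~\cite{HKLM}. We also use barycentric spanners~\cite{AK}, the determinant potential of online row sampling~\cite{CMP}, cuts near a centroid~\cite{BV}, a sampling argument in the style of Clarkson~\cite{Clarkson}, and a uniqueness argument in the style of Chow~\cite{Chow}.

\subsection{Discussion and future research}

\paragraph{Threshold functions.}
It is asked in~\cite{KLMZ} whether $O(d^2)$ comparisons suffice to learn a threshold function on $\{0,1\}^d$. We reach this bound only with scaled comparisons. For ordinary comparisons on dense integer points our bound equals that of~\cite{KLM19}, and the question remains open.

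\paragraph{Remaining gaps.}
Theorem~\ref{i:boost} removes the factor $\log k$ when $\log P=O(k\log n)$, which need not hold for an arbitrary class. Our lower bound for minimal ratio $\eta$ is $\Omega(d\log(1/\eta))$, so Theorem~\ref{i:margin} is tight only up to logarithmic factors. We do not know whether deterministic point location needs the extra factor $\log d$.

\section{Preliminaries}\label{sec:pre}

\paragraph{Basic definitions.}
Logarithms are binary. The pool $X$ has $n\ge2$ points, and the unknown function $f$ belongs to a known class $\F$. The label of $x$ records whether $f(x)\ge0$. For half spaces $\F$ consists of linear functions; affine ones cost one more dimension.

Each $S\subseteq X$ has a finite set $\Q(S)$ of yes/no queries that includes the label queries on $S$. We assume that $\Q(S)$ grows with $S$ and that $\Q(\emptyset)=\emptyset$. Write $S\Rightarrow_f x$ if every $g\in\F$ that answers $\Q(S)$ as $f$ does gives $x$ the same label as $f$. This relation is monotone in $S$. The \emph{inference dimension}~\cite{KLMZ} is the least $k$ such that, for every $f\in\F$, every $k$-point set $S$ contains an $x$ with $S\setminus\{x\}\Rightarrow_f x$. These definitions and Section~\ref{sec:inf} apply equally to three-valued signs, with the two label queries ``$f(x)\ge0$?'' and ``$f(x)\le0$?''.

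\paragraph{Geometric facts.}
\begin{enumerate}
\item[(F1)] Any $m$ linear forms on $\R^d$ have at most $(2em)^d$ sign patterns~\cite[Lemma 2.1]{KLM19}. Any $m$ polynomials of degree at most $r$ in $v$ variables have $(O(rm))^v$ sign patterns~\cite{PR}.
\item[(F2)] If finitely many vectors span a space, then a basis of maximal absolute determinant among them expresses each of them with coefficients in $[-1,1]$. This is Cramer's rule.
\item[(F3)] Suppose a nonzero linear form has mean $\mu$ and standard deviation $\sigma$ under the uniform distribution on a convex body in $\R^d$. Then it stays within $(d+1)\sigma$ of $\mu$ on the body~\cite{KLS}. It is at most $\mu$ with probability at least $1/e$, and its density is at most $1/\sigma$~\cite{LV}. Hence it is below $\mu-\sigma/10$ with probability at least $1/4$.
\end{enumerate}

\section{Inference dimension}\label{sec:inf}

A \emph{pattern} is the vector of answers that some $f\in\F$ gives to $\Q(X)$. Call $\Q$ \emph{$c$-searchable} if the following holds for every $S$ and $x$. Given the answers to $\Q(S)$, the new queries in $\Q(S\cup\{x\})$ can be arranged in $c$ lists so that, on each list, every consistent function answers yes up to some position and no afterwards. Label and comparison queries are $4$-searchable: order the queries ``$f(x)\ge f(y)$?'' by the known order of the points $y\in S$, treat ``$f(y)\ge f(x)$?'' likewise, and give each label query its own list.

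\begin{theorem}[Amortized boosting]\label{thm:boost}
Suppose that $\Q$ is $c$-searchable, has $P$ patterns, and has inference dimension at most $k$. Then a deterministic algorithm finds all labels with $O\bigl(c\,(k\log(2+n/k)+\log P)\bigr)$ queries.
\end{theorem}

Given an ordering of $X$, the \emph{scan} starts with $S=\emptyset$ and adds each point $x$ in turn to $S$, unless $S\Rightarrow_f x$. We first show that some ordering keeps $S$ small for every $f$, and then bound the cost of the additions.

\begin{lemma}\label{lem:order}
There is an ordering for which, for every $f\in\F$, the scan adds at most $O(k\log(2+n/k))+\log P$ points.
\end{lemma}

\begin{proof}
Fix $f$. Call a sequence \emph{fresh} if none of its points is inferred from its predecessors. In any set $Y$, fewer than $k$ points $y$ fail to satisfy $Y\setminus\{y\}\Rightarrow_f y$, since $k$ such points would contradict the definition of $k$. Choosing the points from last to first, we see that an $m$-point set has at most $k^m$ fresh orderings.

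Order $X$ uniformly at random. Call a point \emph{open} if the current $S$ does not infer it. Open points have not been scanned yet, so, given the past, the next point added is uniform among them. Divide the scan into phases: a phase that starts with $s$ open points ends once at most $s/2$ are open. Let $M$ be the number of additions in a phase. If $M\ge m$, then the first $m$ additions form a fresh sequence, and each was drawn from more than $s/2$ points. Thus, given the earlier phases,
\[
\Pr[M\ge m]\le\binom sm k^m\Bigl(\frac2s\Bigr)^m\le\frac{(2k)^m}{m!},
\qquad\text{and so}\qquad \mathbb E[2^M]\le e^{4k}.
\]
After $p=\lceil\log(2+n/k)\rceil$ phases at most $k$ points are open. The final set $S_f$ therefore satisfies $\mathbb E[2^{|S_f|}]\le2^ke^{4kp}$. The scan depends on $f$ only through its pattern. Summing over one $f$ per pattern, we find an ordering with $\sum_f2^{|S_f|}\le P\,2^ke^{4kp}$.
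\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:boost}]
Run the scan in this ordering, maintaining the answers to $\Q(S)$. They determine whether $S\Rightarrow_f x$, and at the end they determine all labels. Let $\cL$ be the set of patterns consistent with the answers so far.

To add a point we must find, in each of $c$ lists, the number of yes answers. Let $j$ be a median of this number over $\cL$, and ask queries $j$ and $j+1$ of the list, where they exist. Either the number is $j$, or $\cL$ loses at least half of its members and we repeat. The first outcome occurs at most $c|S_f|$ times. The second occurs at most $\log P$ times in the whole run, since $\cL$ always contains the true pattern. The total is at most $2c|S_f|+2\log P$ queries.
\end{proof}

\section{Learning half spaces with comparison queries}\label{sec:comp}

\subsection{Upper bounds}

\begin{theorem}\label{thm:half}
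Let $\F$ be a class of linear functions with inference dimension at most $k$ on $X\subseteq\R^d$. A deterministic algorithm finds all labels with $O(k\log(2+n/k)+d\log n)$ label and comparison queries. If $\F$ contains all linear functions, then $O(k\log n)$ queries suffice.
\end{theorem}

\begin{proof}
By (F1), $P\le(2en^2)^d$, so Theorem~\ref{thm:boost} gives the first bound. For the second, replace $\R^d$ by the span of $X$. No point of a basis is inferred from the others, so $k>d$.
\end{proof}

\subsubsection{Bit complexity}

Integer vectors of $\ell_1$ norm at most $W$, where $W\ge2$, have inference dimension $O(d\log W)$ for three-valued signs~\cite[Theorem 1.6]{KLM19}. This yields the following.

\begin{corollary}
The signs of a linear function on $n$ such vectors can be found deterministically with $O(d\log W\log n)$ label and comparison queries. In particular, for fixed $r\ge2$, the $r$-SUM problem on $m$ reals has a decision tree of depth $O(m\log m)$ whose queries involve at most $2r$ inputs, with coefficients $\pm1$. Sorting $A+B$, where $|A|=|B|=m$, has a linear decision tree of depth $O(m\log m)$.
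\end{corollary}

For $r$-SUM the pool consists of the $0/1$ vectors of weight $r$. For sorting it consists of the coefficient vectors of $a_i+b_j-a_{i'}-b_{j'}$. Both arrangements have $m^{\Omega(m)}$ cells, and a linear decision tree needs a leaf for each cell~\cite{DL}, so both depths are optimal.

For dense vectors we can remove the factor $\log W$ by allowing \emph{scaled comparisons} ``$|f(x)|\ge\lambda|f(y)|$?''. Once the signs at $x$ and $y$ are known, this is a linear query.

\begin{theorem}\label{thm:scaled}
For $X\subseteq\{-N,\dots,N\}^d$, a deterministic algorithm finds all signs with $O(d\log(n\log 2N))$ label queries and scaled comparisons.
\end{theorem}

With $X=\{0,1\}^m\times\{1\}$ this solves Subset Sum in depth $O(m^2)$, matching the $\Omega(m^2)$ lower bound of~\cite{DL}. The previous bound was $O(m^2\log m)$~\cite{KLM19}.

\begin{proof}
We may assume $d\le n$. Let $\Delta=(dN)^d$ and $q=1+\frac1{2d}$, and let $J=O(d^2\log(2dN))$ be least with $q^J\ge2d\Delta$. Let $\Q(S)$ consist of the sign queries and of ``$|f(x)|\ge q^j|f(y)|$?'' for distinct $x,y\in S$ and $0\le j\le J$. The answers determine a weak inequality between any two of the numbers $q^j|f(y)|$, and between any two of the numbers $q^{-j}|f(y)|$. So $\Q$ is $4$-searchable. By (F1), $\log P=O(d\log(nJ))$. By Theorem~\ref{thm:boost} it remains to show that the inference dimension is at most $d+1$.

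Any $d+1$ points contain a minimal dependent set $C$. By Cramer's rule, $\sum_{y\in C}a_yy=0$ for integers with $1\le|a_y|\le\Delta$. Let $x\in C$ maximize $|a_xf(x)|$, and let $g$ answer $\Q(C\setminus\{x\})$ as $f$ does. If $f$ vanishes on $C\setminus\{x\}$, then $f(x)=g(x)=0$. Otherwise let $z$ maximize $|f|$ on $C\setminus\{x\}$, and scale $g$ by a positive factor so that $g(z)=f(z)$.

For any other $y\in C\setminus\{x\}$, the sign at $y$ and the largest $j\le J$ with $|f(z)|\ge q^j|f(y)|$ are the same for $f$ and $g$. If $j<J$, then $|g(y)-f(y)|\le|f(y)|/(2d)$. If $j=J$, then $|g(y)-f(y)|\le|f(z)|/(2d\Delta)$. In both cases $|a_y|\,|g(y)-f(y)|\le|a_xf(x)|/(2d)$. The dependency now gives $|g(x)-f(x)|\le|f(x)|/2$, so the signs at $x$ agree.
\end{proof}

\subsubsection{Minimal ratio and margin}

Assume that $X$ spans $\R^d$ and put $\|g\|=\max_{x\in X}|g(x)|$. Let $\F_\eta$ be the class of nonzero linear functions with $|g(x)|\ge\eta\|g\|$ for all $x\in X$.

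\begin{theorem}\label{thm:margin}
For the class $\F_\eta$, a deterministic algorithm finds all labels with
\[
O\Bigl(\min\bigl\{\,d\log(2/\eta)\log n,\ \ d\log d+d\log^2(2/\eta)\,\bigr\}\Bigr)
\]
label and comparison queries.
\end{theorem}

The theorem reduces to two lemmas. The first removes a factor $\log d$ from the estimate in~\cite{KLMZ}, and the second shrinks the pool.

\begin{lemma}\label{lem:dim}
The inference dimension of $\F_\eta$ is $O(d\log(2/\eta))$.
\end{lemma}

\begin{proof}
Let $\theta=\eta/2$ and let $p$ be least with $(5/4)^p>(1+\theta^{-2})^d$. Among $4p$ points, $2p$ share a label, which by symmetry is positive. Order them so that $f(x_1)\le\dots\le f(x_{2p})$, and put $z_j=x_{2j}-x_{2j-1}$. On the span of the $z_j$ define
\[
M_i=\sum_{j\le i}z_jz_j^\top+\theta^2\sum_{j\le p}z_jz_j^\top .
\]
Then $\prod_{i=1}^p(1+z_i^\top M_{i-1}^{-1}z_i)=\det M_p/\det M_0\le(1+\theta^{-2})^d$. Hence $z_i^\top M_{i-1}^{-1}z_i\le1/4$ for some $i$. This quantity is the least squared norm of a coefficient vector $(\alpha,\gamma)$ with
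\[
z_i=\sum_{j<i}\alpha_jz_j+\theta\sum_{j\le p}\gamma_jz_j ,
\]
so we may take all $|\alpha_j|,|\gamma_j|\le1/2$.

Let $g\in\F_\eta$, with $\|g\|=1$, agree with $f$ on the queries among these points that avoid $x_{2i}$. Telescoping gives $\sum_{j<i}|g(z_j)|\le g(x_{2i-1})$ and $\sum_{j\ne i}|g(z_j)|\le1$. Also $|g(z_i)|\le2$. Therefore
\[
g(x_{2i})=g(x_{2i-1})+g(z_i)\ge\tfrac12g(x_{2i-1})-\tfrac32\theta>-\eta .
\]
Since $|g(x_{2i})|\ge\eta$, the label of $x_{2i}$ under $g$ is positive.
\end{proof}

\begin{lemma}\label{lem:shrink}
With $O(d\log(2d/\eta))$ comparisons, one can partition $X$ into $O(d/\eta)$ parts on each of which the label is constant.
\end{lemma}

\begin{proof}
Normalize $\|f\|=1$ and let $\delta=\eta/(40(d+1))$. We maintain a convex body $K$ of linear functions that contains the $\delta$-ball around $f$. Initially $K=\{g:\|g\|\le2\}$. Let $\mu(z)$ and $\sigma(z)$ be the mean and standard deviation of $g(z)$ for a uniform $g\in K$.

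While some difference $z=x-y$ of pool points has $\sigma(z)\ge10(|\mu(z)|+2\delta)$, compare $x$ with $y$. Orient $z$ so that $f(z)\ge0$, and delete from $K$ all $g$ with $g(z)<-2\delta$. The $\delta$-ball around $f$ survives, and by (F3) at least a quarter of the volume is deleted. So there are at most $d\log_{4/3}(2/\delta)$ comparisons.

When no such difference remains, cut $[-2,2]$ into intervals of length at most $\delta$ and group the points by the interval that contains $\mu(x)$. For $x,y$ in one part we have $\sigma(x-y)<30\delta$. By (F3), $|f(x)-f(y)|\le\delta+30(d+1)\delta<\eta$, so their labels agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
The first bound follows from Theorem~\ref{thm:half} and Lemma~\ref{lem:dim}. For the second, apply Lemma~\ref{lem:shrink} and then run Theorem~\ref{thm:half} on one point from each part, with $k=\Theta(d\log(2/\eta))$. This pool has $n'=O(d/\eta)$ points, so $\log(2+n'/k)=O(\log(2/\eta))$.
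\end{proof}

\subsection{Lower bounds}\label{sec:lb}

A standard product of thresholds shows where our bounds are tight. For even $d$, take the $n=md/2$ points $e_{2i}+te_{2i-1}$ with $1\le i\le d/2$ and $1\le t\le m$. Any $d+1$ of them include three on a line. The label changes at most once along a line, so one of these three labels follows from the other two. Thus the inference dimension is at most $d+1$.

For any $t_i\in\{0,\dots,m\}$, some linear function equals $t-t_i-\frac12$ on the $i$-th line for every $i$. These functions give $(m+1)^{d/2}$ labelings and have minimal ratio at least $1/(2m)$. A zero-error algorithm with any yes/no queries therefore needs $\frac d2\log(m+1)$ queries in expectation. This is $\Omega(d\log(n/d))$, and it is $\Omega(d\log(1/\eta))$ for $m=\lfloor1/(2\eta)\rfloor\ge1$.

\section{Learning half spaces with membership queries}\label{sec:mem}

\begin{theorem}\label{thm:mem}
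Let $X$ be any set of $n$ points in $\R^d$, $d\ge2$. The signs of an unknown linear function on $X$ can be found by a zero-error randomized algorithm with $O(d\log n)$ expected membership queries, and by a deterministic algorithm with $O(d\log d\log n)$ membership queries.
\end{theorem}

We may assume that $0\notin X$, that $X$ spans the space (so $d\le n$), and that $n$ exceeds a large constant. We may also assume that $f$ has no zero on $X$. Indeed, fix a linear $g$ with no zero on $X$. Our algorithms can query only finitely many vectors $z$, so for small $\alpha>0$ the answers for $f\pm\alpha g$ follow from the signs of $f(z)$ and $g(z)$. The labelings by $f+\alpha g$ and $f-\alpha g$ together give the signs of $f$. Below, unless stated otherwise, linear functions have no zero on $X$. Put $\eps=n^{-6}$.

Write $\hat x=x/|f(x)|$. For a basis $B\subseteq X$, the \emph{coordinates} of a vector $v$ over $B$ are its coefficients in $\hat B=\{\hat b:b\in B\}$, and $\|v\|_B$ is their $\ell_1$ norm. Since $|f(\hat x)|=1$, we have $\|\hat x\|_B\ge1$. For a spanning set $A\subseteq X$ and a basis $B\subseteq A$, define volumes and the \emph{deficit} by
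\[
\vol_f(B)=|\det\hat B|,\qquad
\vol_f(A)=\max_{B'\subseteq A}\vol_f(B'),\qquad
\defi_f(B,A)=\log\frac{\vol_f(A)}{\vol_f(B)}.
\]
Multilinearity of the determinant gives two rules.
\begin{enumerate}
\item[(V1)] Replacing $b\in B$ by $x$ multiplies the volume by the absolute value of the $b$-coordinate of $\hat x$.
\item[(V2)] If every $x\in Y$ has $\|\hat x\|_B\le M$ for some basis $B\subseteq A$, then $\vol_f(A\cup Y)\le M^{\min(d,|Y|)}\vol_f(A)$.
\end{enumerate}

The proof has three parts: a short list of candidates that predicts deficits, a procedure that uses the list to find dominant terms, and the algorithm itself.

\subsection{A short list of candidates}

\begin{lemma}\label{lem:cover}
Let $\mathcal A$ be a family of at most $n^2$ spanning subsets of $X$, and let $R=4n^4$. There is a set $\cH$ of $n^{O(d)}$ linear functions such that for every $f$, some $h\in\cH$ satisfies
\[
\bigl|\min\{\defi_f(B,A),R\}-\min\{\defi_h(B,A),R\}\bigr|\le\eps/2
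\]
for all $A\in\mathcal A$ and all bases $B\subseteq A$.
\end{lemma}

\begin{proof}
We partition the linear functions in three steps, each of which splits every class into $n^{O(d)}$ classes. The set $\cH$ contains one function from each final class.

\emph{Step 1: logarithms of volumes become affine.}
Let $\delta=n^{-9}$. Given $f$, record a basis $b_1,\dots,b_d$ of maximal volume in $X$, and write $x=\sum_i\beta_{xi}b_i$. Record also the signs of
\[
\beta_{xj}f(b_j)-m\delta\,\beta_{xi}f(b_i)
\qquad(x\in X,\ \ i,j\le d,\ \ m\in\mathbb Z,\ |m|\le1/\delta).
\]
By (F1) there are $n^{O(d)}$ records. The record determines the first index $i(x)$ that maximizes $|\beta_{xi}f(b_i)|$. It also determines each ratio $\beta_{xj}f(b_j)/(\beta_{x,i(x)}f(b_{i(x)}))$ up to $\delta$. The sum of these ratios is $f(x)/(\beta_{x,i(x)}f(b_{i(x)}))$, whose absolute value is at least $1$ by (V1). Setting $\omega_i=\log|f(b_i)|$, we obtain
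\[
\log|f(x)|=c_x+\omega_{i(x)}\pm2d\delta ,
\]
where $c_x$ depends only on the record. Hence, within one class, $\log\vol_f(B)=\ell_B(\omega)\pm2d^2\delta$, where $\ell_B$ is a fixed affine function with gradient in $\{-d,\dots,0\}^d$. Every deficit is then within $4d^2\delta\le\eps/8$ of
\[
\phi_{B,A}(\omega)=\max_{B'\subseteq A}\ell_{B'}(\omega)-\ell_B(\omega).
\]
It remains to partition the vectors $\omega\in\R^d$ so that each $\min\{\phi_{B,A},R\}$ varies by at most $\eps/4$ on each part.

\emph{Step 2: the maximizers become fixed.}
For each $\omega$ and $A$ choose a maximizer $B_A(\omega)$, and let $L_\omega=\sum_{A\in\mathcal A}\ell_{B_A(\omega)}$. Classify $\omega$ by the gradient of the affine function $L_\omega$, which takes at most $(n^2d+1)^d$ values. If $\omega$ and $\omega'$ are in one class, then $L_\omega-L_{\omega'}$ is constant. It is nonnegative at $\omega$ and nonpositive at $\omega'$, so it is zero. It follows that every $B_A(\omega)$ is also a maximizer at $\omega'$. On this class, therefore, each $\phi_{B,A}$ agrees with a fixed affine function that is nonnegative there and has gradient in $\{-d,\dots,d\}^d$.

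\emph{Step 3: the relevant deficits become bounded.}
Call one of these affine functions \emph{active} at $\omega$ if its value there is at most $R$. By (F2), we can pick at most $d$ active functions whose gradients express all active gradients with coefficients in $[-1,1]$. Let $\psi_\omega$ be their sum. Classify $\omega$ by the gradient of $\psi_\omega$, which takes at most $(2d^2+1)^d$ values. For $\omega,\omega'$ in one class, $\psi_\omega-\psi_{\omega'}$ is constant, so
\[
\psi_\omega(\omega')+\psi_{\omega'}(\omega)=\psi_\omega(\omega)+\psi_{\omega'}(\omega')\le2dR .
\]
By nonnegativity, each function picked for $\omega$ lies in $[0,2dR]$ at both points. Consequently every function active at $\omega$ is at most $R+2d^2R$ at $\omega'$.

On this class, the functions that are never active always exceed $R$. The values of the others form a vector that lies in a cube of side $3d^2R$ and in an affine subspace of dimension at most $d$. By the usual volume argument, such a set splits into $(O(d^2R/\eps))^d$ parts of $\ell_\infty$ diameter at most $\eps/4$.
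\end{proof}

Fix an ordering of $X$ that begins with a basis $E_0$, and let $X_j$ be the set of its first $j$ points. Apply Lemma~\ref{lem:cover} to the sets $X_j\cup\{x\}$ with $j\ge d$ and $x\in X$. Let $h^*\in\cH$ be the candidate it provides for the unknown $f$.

\subsection{Finding the dominant terms}

A \emph{row} is a list of \emph{terms} $t_y=c_y|f(y)|$, where the $c_y>0$ are known and the indices $y$ are distinct pool points with known labels. Any homogeneous linear inequality among such terms is a membership query. The \emph{gap} of $y$ in the row is $\log(\max_zt_z/t_y)$. Gaps under a candidate $h$ are defined by substituting $h$ for $f$. We say that $h$ \emph{matches} the row if every gap, truncated at $3n^4$, is the same under $f$ and $h$ up to $\eps$.

Let $B$ be a basis, and write a point $x\notin B$ as $\sum_{b\in B}\beta_bb$. The \emph{short row} of $x$ over $B$ consists of the nonzero terms $|\beta_bf(b)|$. The \emph{full row} has the additional term $|f(x)|$. Call $B$ \emph{safe} if $B\subseteq X_j$ and $\defi_f(B,X_j)\le n^2$ for some $j$.

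\begin{claim}\label{c:match}
The candidate $h^*$ matches all short and full rows over safe bases.
\end{claim}

\begin{proof}
Let $A=X_j\cup\{x\}$. By (V1), under any linear function the terms are proportional to the volumes of the bases $B\setminus\{b\}\cup\{x\}$ and, for the additional term, of $B$. So a gap is the deficit in $A$ of the corresponding basis, minus the least such deficit in the row.

By (V2), $\vol_f(A)\le\|\hat x\|_B\vol_f(X_j)$. Some coordinate of $\hat x$ is at least $\|\hat x\|_B/d$ in absolute value, so the least deficit under $f$ is at most $n^2+\log d$. By Lemma~\ref{lem:cover}, the least deficit under $h^*$ is within $\eps/2$ of it. Both are below $n^4$, so truncating deficits at $4n^4$ does not affect gaps truncated at $3n^4$. A second application of the lemma proves the claim.
\end{proof}

The algorithm maintains a list $\cL\subseteq\cH$ that contains $h^*$, starting from $\cH$. It also maintains a forest of \emph{links} on $X$. For each link $yz$ it knows $\log|f(y)/f(z)|$ up to $2\eps$. The components of the forest are \emph{clusters}, and within a cluster all such logarithms are known up to $2n\eps$. A row is \emph{resolved} once we know a set of its indices, its \emph{core}, that lies in one cluster and outside which all gaps are at least $n^4$.

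\begin{lemma}\label{lem:step}
Consider a nonempty family of at most $n$ rows, all matched by $h^*$, with positive weights and with at most $u$ distinct indices in total. Two queries suffice to do one of the following:
\begin{enumerate}
\item[(a)] delete at least $1/12$ of $\cL$, without deleting $h^*$;
\item[(b)] link two of the indices that lie in different clusters;
\item[(c)] resolve rows that carry at least $1/u$ of the total weight.
\end{enumerate}
\end{lemma}

\begin{proof}
Each candidate has at most $n^2$ gaps in these rows. By averaging, there is a $\tau\in[n^4,2n^4]$ such that at least half of the candidates in $\cL$ have no gap within $3\log n$ of $\tau$. Let $\cL'$ be the set of these candidates. Probabilities refer to a uniform $h\in\cL'$. An index is \emph{near} in a row if its gap under $h$ is below $\tau$. If $h$ matches the row, then the true terms satisfy
\begin{equation}\label{eq:sep}
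t_y\ge\tfrac12n^3\,2^{-\tau}\max_zt_z\quad\text{if $y$ is near},\qquad
t_y\le2n^{-3}\,2^{-\tau}\max_zt_z\quad\text{otherwise}.
\end{equation}

Call an event \emph{testable} if we have a query such that, for every $h\in\cL'$ that matches all the rows, the answer is yes exactly when the event holds for $h$. After asking it we may delete the members of $\cL'$ that predicted wrongly. If a testable event below has probability in $[1/3,2/3]$, this gives (a). So assume that none has. We use the following consequence twice: \emph{if some events each have probability below $1/3$, and all their unions are testable, then their union has probability below $1/3$.} Otherwise, adding them one at a time would produce a union with probability in $[1/3,2/3]$.

Fix a row $r$ and a set $Y$ of its indices. By~\eqref{eq:sep}, the event that some $y\in Y$ is near is tested by
\[
\sum_{y\in Y}t_y\ge2^{-\tau}\sum_zt_z\ ?
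\]
Let $C_r$ be the set of indices that are near with probability above $2/3$. Let $\mathcal E_r$ be the event that some index outside $C_r$ is near. Then $\Pr[\mathcal E_r]<1/3$. In particular $C_r\ne\emptyset$, because some index is always near.

Suppose that some $C_r$ contains indices $y,z$ from different clusters. Both are near for more than a third of $\cL'$. Each of these candidates, if it matches $r$, predicts $\log(t_y/t_z)$ up to $2\eps$. Let $\mu$ be a median of their predictions, and use two queries to test whether the true value lies in $[\mu-2\eps,\mu+2\eps]$. If it does, we have (b). If not, at least half of these candidates fail to match, and we have (a).

Otherwise each $C_r$ lies in one cluster, and we can name an index $y_r\in C_r$ whose term is at least half of every term in $C_r$. For some $y$, the rows with $y_r=y$ carry at least $1/u$ of the weight. For a subfamily $\mathcal R$ of these rows, consider the query
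\[
\sum_{r\in\mathcal R}\ \sum_{z\notin C_r}\frac{c_{r,z}}{c_{r,y}}\,|f(z)|\ge2^{-\tau}|f(y)|\ ?
\]
Here $c_{r,z}$ is the coefficient of $z$ in row $r$. We check that this query tests $\bigcup_{r\in\mathcal R}\mathcal E_r$. If the event holds for a matching $h$, then by~\eqref{eq:sep} one summand already reaches the right side. If it fails, then the largest term of each row lies in $C_r$ and is at most twice the term of $y$. Each of the at most $n^2$ summands is then at most $4n^{-3}2^{-\tau}|f(y)|$, and the answer is no.

The union over all rows with $y_r=y$ therefore has probability below $1/3$. Ask its query. A yes gives (a). A no shows that in each of these rows all gaps outside $C_r$ exceed $\tau$, which gives (c).
\end{proof}

\subsection{The algorithm}

Let $T=\lceil\log(n/d)\rceil$ and $A_t=X_{\min(n,2^td)}$, so that $A_0=E_0$ and $A_T=X$. \emph{Block} $s$ is $A_s\setminus A_{s-1}$. Its points, and their rows, have weight $4^{-s}$. A point is \emph{open} while its label is unknown. We first query the labels of $E_0$. Rows are resolved by repeated use of Lemma~\ref{lem:step}, one row at a time except in step (5).

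\begin{framed}
\noindent\underline{Round $t=1,\dots,T$:}
\begin{enumerate}
\item[(1)] Let $V_t$ be the set of open points in block $t$, and query their labels. Start from $B=E_{t-1}$. For each $x\in V_t$ in order, resolve its short row over $B$, and put $x$ into $B$ in place of an index whose term is at least half the largest. Call the result $B_t$.
\item[(2)] Resolve the full row over $B_t$ of each point of $(E_{t-1}\cup V_t)\setminus B_t$.
\item[(3)] Without queries, find a basis $E_t\subseteq A_t$ with $\|\hat x\|_{E_t}\le6d$ for all $x\in A_t$.
\item[(4)] Resolve the full row over $E_t$ of each point of $B_t\setminus E_t$.
\item[(5)] Among the short rows of the open points over $E_t$, resolve at least $7/8$ by weight. Apply the test of Claim~\ref{c:test} to each resolved row, and \emph{retire} the points that pass.
\end{enumerate}
\end{framed}

The next three claims show that round $t$ can be carried out, given that the earlier rounds were. Note that $E_0$ satisfies the requirement of step (3).

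\begin{claim}\label{c:test}
Suppose the short row of $x$ over $E_t$ is resolved. There is a test, using no queries, that $x$ passes whenever $\|\hat x\|_{E_t}\le6d^2$. If $x$ passes, then $\|\hat x\|_{E_t}\le2n^3$, the label of $x$ is known, and $|f(x)/f(b)|$ is known up to a factor $1+1/n$ for every $b$ in the core.
\end{claim}

\begin{proof}
For $b$ in the core we know numbers $v_b$ with $f(b)=\lambda v_b(1\pm2n^{-5})$, where $\lambda>0$ is common but unknown. Summing over the core, put $\sigma=\sum\beta_bv_b$ and $\Sigma=\sum|\beta_bv_b|$. The other terms have gaps at least $n^4$, so
\[
f(x)=\lambda(\sigma\pm4n^{-5}\Sigma),\qquad
|f(x)|\,\|\hat x\|_{E_t}=\lambda\Sigma\,(1\pm4n^{-5}).
\]
The test is $|\sigma|\ge n^{-3}\Sigma$. If it holds, then $f(x)=\lambda\sigma(1\pm4n^{-2})$, which gives the three conclusions. If $\|\hat x\|_{E_t}\le6d^2$, then $|\sigma|\ge(\frac17n^{-2}-4n^{-5})\Sigma$, so the test holds.
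\end{proof}

\begin{claim}\label{c:safe}
All bases in step (1) are safe. Both $B_t$ and any basis $E_t$ as in step (3) have deficit at most $n^2$ in $A_t$, and so are safe too.
\end{claim}

\begin{proof}
By (V2), $E_{t-1}$ has deficit at most $d\log(6d)$ in $A_{t-1}$, and the same holds for $E_t$ in $A_t$. In step (1), measure the deficit of $B$ in $A_{t-1}\cup Y$, where $Y$ is the part of $V_t$ already handled. Handling $x$ multiplies the volume of this set by at most $\|\hat x\|_B$, and the volume of $B$ by at least $\|\hat x\|_B/(2d)$. So the deficit grows by at most $\log(2d)$.

Adding suitable retired points turns $A_{t-1}\cup Y$ into a prefix $X_j$, and into $A_t$ when $Y=V_t$. By Claim~\ref{c:test} and (V2), this adds at most $d\log(2n^3)$ to the deficit. The total is $O(n\log n)\le n^2$.
\end{proof}

By Claim~\ref{c:match}, Lemma~\ref{lem:step} thus applies to every row we use. It remains to justify step (3).

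\begin{claim}
After step (2), a basis $E_t$ as in step (3) can be found without queries.
\end{claim}

\begin{proof}
Join each retired point to one index in its core. The components of the graph formed by these edges and the links are \emph{groups}. Groups only grow over time. Along each edge the ratio of the values of $|f|$ is known up to a factor $1+1/n$. Using a spanning forest, we obtain numbers $u_x>0$ such that $|f(x)|/u_x$ varies by a factor of at most $(1+1/n)^n<3$ within each group.

Let $\Gamma=2^{2n^2}$. Say that $x$ is \emph{aligned} with a basis $B$ if $\|\hat x\|_B\le\Gamma$ and the coordinates of $\hat x$ at points outside the group of $x$ have $\ell_1$ norm at most $\Gamma2^{-n^4}$. The members of $B$ are aligned with $B$. A point retired in round $s$ is aligned with $E_s$, by Claim~\ref{c:test} and the definition of a core. A point $x$ whose full row is resolved in step (2) or (4) is aligned with the basis used there. Indeed, by Claim~\ref{c:safe} and (V1) its coordinates are at most $2^{n^2}$ in absolute value. So the term $|f(x)|$ has gap at most $n^2$, which puts $x$ in the core, and each coordinate outside the core is at most $2^{n^2-n^4}$.

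In the sequence $E_0,B_1,E_1,\dots,E_{t-1},B_t$, every member of a basis is therefore aligned with the next basis, and every $x\in A_t$ is aligned with one of the bases. Rewrite $\hat x$ in the later bases one after another. By induction, in the $j$-th basis used its norm is at most $\Gamma^j$, of which at most $j\Gamma^j2^{-n^4}$ lies outside its group. The sequence has at most $n$ bases. So if $x$ lies in the group $G$, and $\pi_G$ is the projection that keeps the coordinates in $B_t\cap G$, then
\begin{equation}\label{eq:proj}
\|\hat x-\pi_G\hat x\|_{B_t}\le n2^{2n^3-n^4}\le n^{-2}.
\end{equation}

The map $\pi_G$ is known, since it does not depend on how the basis vectors are scaled. For each group $G$, the known vectors $\pi_G(x)/u_x$, $x\in A_t\cap G$, span a space of dimension $|B_t\cap G|$. Choose that many of them as in (F2), and let $E_t$ be the set of all chosen points. Then $|E_t|=d$.

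For $x\in A_t\cap G$ we have $\pi_G\hat x=\sum_{e\in E_t\cap G}\alpha_e\pi_G\hat e$ with $|\alpha_e|\le3$. By~\eqref{eq:proj},
\[
\Bigl\|\hat x-\sum_e\alpha_e\hat e\Bigr\|_{B_t}\le(1+3d)n^{-2}\le\tfrac12 .
\]
Thus $K=\conv(\pm\hat A_t)$ satisfies $K\subseteq3d\conv(\pm\hat E_t)+\frac12K$. Iterating gives $K\subseteq6d\conv(\pm\hat E_t)$. So $E_t$ is a basis with the required property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mem}]
Every label is either queried or certified by Claim~\ref{c:test}, so the algorithm is correct for every ordering.

\paragraph{Query complexity.}
Outcome (a) of Lemma~\ref{lem:step} occurs $O(\log|\cH|)=O(d\log n)$ times in the whole run. Outcome (b) occurs at most $d+\sum_t(|V_t|+d)$ times, because links form a forest on the points of the sets $E_t$ and $V_t$. In round $t$, outcome (c) occurs once for each of the $O(|V_t|+d)$ single rows. It occurs at most $3d$ times in step (5), where we apply the lemma to the unresolved rows with $u=d$. The total number of queries is therefore
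\begin{equation}\label{eq:total}
O\Bigl(d\log n+\sum_t|V_t|\Bigr).
\end{equation}

For $1\le t<T$, fix a basis of maximal volume in $A_t$. Let $Z_t$ be the set of $x\in X$ such that $\hat x$ has a coordinate of absolute value above $1$ over it. By (V1), $Z_t\cap A_t=\emptyset$. A point outside $Z_t$ has $\|\hat x\|_{E_t}\le6d^2$, so it retires in round $t$ if its row is resolved. Hence the weight $W_t$ of the points that are open after round $t$ is at most $W_{t-1}/8$ plus the weight of $Z_t$. Suppose that, for some $\kappa\ge d$,
\begin{equation}\label{eq:few}
\text{block $s$ contains at most $\kappa2^{s-t}$ points of $Z_t$, for all $s>t\ge1$.}
\end{equation}
Then $Z_t$ has weight at most $\kappa4^{-t}$. Since $W_0\le d$, induction gives $W_t\le2\kappa4^{-t}$, and so $|V_t|\le4^tW_{t-1}\le8\kappa$. By~\eqref{eq:total} we make $O(\kappa\log n)$ queries. These inequalities are linear, so if~\eqref{eq:few} holds in expectation, then so does the conclusion.

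\paragraph{A random ordering.}
Order $X\setminus E_0$ uniformly at random. Let $x$ be the point at a fixed position beyond $A_t$, and condition on the set $A_t\cup\{x\}$. If $x\in Z_t$, then $\vol_f(A_t\cup\{x\})>\vol_f(A_t)$, so $x$ belongs to every basis of maximal volume in this set. At most $d$ points have that property, and $x$ is uniform among $(2^t-1)d+1$ points. Thus $\Pr[x\in Z_t]\le2^{1-t}$. Block $s$ has at most $2^{s-1}d$ points, so~\eqref{eq:few} holds in expectation with $\kappa=d$. This proves the randomized bound.

\paragraph{A fixed ordering.}
Each set $Z_t$ is determined by a basis and by the signs of the forms $\beta_bf(b)\pm f(x)$. By (F1) it belongs to a family of $n^{O(d)}$ sets that depends only on $X$. Fix a set $Z$ in this family and indices $s>t\ge1$. Given $A_s$, the set $A_t\setminus E_0$ is a random subset of $A_s\setminus E_0$ of density at least $2^{t-s-1}$. So the probability that $Z$ misses $A_t$ but has more than $\kappa2^{s-t}$ points in block $s$ is at most $e^{-\kappa/2}$. By a union bound, some ordering satisfies~\eqref{eq:few} for all $f$ with $\kappa=O(d\log n)$. This gives a deterministic algorithm with $O(d\log^2n)$ queries. By the initial reduction it handles all linear functions, including those with zeros on $X$.

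We finish as in~\cite{Meiser}. Let $m=d^C$ for a large constant $C$. On at most $m$ points this algorithm asks at most $q=O(d\log^2m)$ queries, which proves the theorem when $n\le m$. Any queries $z_1,\dots,z_q$, with their answers, leave a set of points whose labels are undetermined. Given the answers, whether $x$ is in this set depends only on the signs of the at most $(q+2)^d$ minors of the matrix $(z_1,\dots,z_q,x)$. These are polynomials of degree at most $d$ in the $qd$ entries of the $z_i$. By (F1), the undetermined sets form a family of VC dimension $v=O(qd^2\log(qd))$.

By the $\eps$-net theorem~\cite{HW}, every pool has a subset of size $O(vd\log(vd))$ that meets each undetermined set containing more than a $1/d$ fraction of the pool. For large $C$ this size is at most $m$. After we label that subset, none of its points is undetermined, so at most a $1/d$ fraction of the pool is. Repeating $O(\log n/\log d)$ times on the undetermined points costs $O(d\log d\log n)$ queries.
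\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{BV} D. Bertsimas and S. Vempala. Solving convex programs by random walks. \emph{J. ACM}, 2004.
\bibitem{CZ} T. M. Chan and D. W. Zheng. Hopcroft's problem, log-star shaving, 2D fractional cascading, and decision trees. \emph{SODA}, 2022. arXiv:2111.03744.
\bibitem{Chow} C. K. Chow. On the characterization of threshold functions. \emph{Symposium on Switching Circuit Theory and Logical Design}, 1961.
\bibitem{Clarkson} K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 1995.
\bibitem{CMP} M. B. Cohen, C. Musco and J. Pachocki. Online row sampling. \emph{APPROX}, 2016.
\bibitem{DL} D. Dobkin and R. J. Lipton. A lower bound of $\frac12n^2$ on linear search programs for the knapsack problem. \emph{J. Comput. Syst. Sci.}, 1978.
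\bibitem{ES} E. Ezra and M. Sharir. A nearly quadratic bound for point-location in hyperplane arrangements, in the linear decision tree model. \emph{Discrete Comput. Geom.}, 2019.
\bibitem{Fredman} M. L. Fredman. How good is the information theory bound in sorting? \emph{Theor. Comput. Sci.}, 1976.
\bibitem{HW} D. Haussler and E. Welzl. $\eps$-nets and simplex range queries. \emph{Discrete Comput. Geom.}, 1987.
\bibitem{HKLM} M. Hopkins, D. M. Kane, S. Lovett and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. \emph{FOCS}, 2020. arXiv:2004.11380.
\bibitem{KLM18} D. M. Kane, S. Lovett and S. Moran. Generalized comparison trees for point-location problems. \emph{ICALP}, 2018. arXiv:1804.08237.
\bibitem{KLM19} D. M. Kane, S. Lovett and S. Moran. Near-optimal linear decision trees for $k$-SUM and related problems. \emph{J. ACM}, 2019. Numbering follows arXiv:1705.01720.
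\bibitem{KLMZ} D. M. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. \emph{FOCS}, 2017. arXiv:1704.03564.
\bibitem{KLS} R. Kannan, L. Lov\'asz and M. Simonovits. Isoperimetric problems for convex bodies and a localization lemma. \emph{Discrete Comput. Geom.}, 1995.
\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct. Algorithms}, 2007.
\bibitem{Meiser} S. Meiser. Point location in arrangements of hyperplanes. \emph{Inf. Comput.}, 1993.
\bibitem{MadH} F. Meyer auf der Heide. A polynomial linear search algorithm for the $n$-dimensional knapsack problem. \emph{J. ACM}, 1984.
\bibitem{PR} R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. \emph{C. R. Acad. Sci. Paris}, 1993.
\end{thebibliography}

\end{document}
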